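# Average Consensus with a Differentially Private Topology: Obstructions, an Isoperimetric Threshold, and Near-Optimal Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $n$ agents can agree on the average of their values while keeping their communication graph differentially private from an adversary that hears every message. The answer is an isoperimetric inequality of dimension two. Suppose that every set $S$ of at most half of the agents has at least $n^{o(1)}\sqrt{|S|}/\epsilon$ outgoing links. We design an $\epsilon$-differentially private algorithm that, without knowing the graph, brings all agents to a common value within $n^{o(1)}/(\epsilon h\sqrt n)$ of the average, where $h$ is a given lower bound on the Cheeger constant. We prove that both the condition and the error are optimal in the worst case, up to the factor $n^{o(1)}$. The lower bounds cover all algorithms, including nonlinear ones that run forever. As a consequence, private agreement on the exact average of binary values has its threshold at $h=n^{1/2+o(1)}/\epsilon$.

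**Keywords:** Average consensus, Differential privacy, Topology privacy, Isoperimetric inequalities, Expander decompositions

## 1 Introduction

The links of a network can be as sensitive as the data at its nodes. They record who knows whom, who trades with whom, or who is near whom. A coordination algorithm exposes them, because each agent reacts to what its neighbors say. An initial state can be protected by perturbing it once, but a link is used again at every iteration. This paper asks which networks can reach average consensus without revealing their links, and how accurately.

*Literature Review:* Huang et al. (2012) brought differential privacy (Dwork et al., 2006) to consensus. Nozari et al. (2017) showed that privacy of the initial states excludes exact averaging, and that one-shot perturbation is optimal in a family of Laplacian algorithms. They left the protection of the network structure open. We take up that question, keeping their broadcast model, their adversary, and pure differential privacy.

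Katewa et al. (2015) protect the topology of a consensus network by injecting noise. Papachristou and Rahimian (2023) analyze averaging under a privacy notion that covers an agent's neighborhood. Both works concern linear dynamics with added noise. We know of no earlier feasibility threshold or matching error bounds over all algorithms.

Edge privacy goes back to Nissim et al. (2007). In its local model (Dhulipala et al., 2022), every message reaches every node, whereas here the secret graph is the only means of communication. Aamand et al. (2025) compute private expander decompositions with a trusted curator. Topology-hiding computation (Moran et al., 2015; Akavia et al., 2020; Banoun et al., 2024) considers corrupted nodes that see only their own channels, and on general graphs it needs computational assumptions.

Our proofs build on several known ideas. The lower bound is related to the $\sqrt n/\epsilon$ barrier for locally private counting (Beimel et al., 2008; Chan et al., 2012). Its comparison of a boundary with the square root of a volume recalls the argument of Imry and Ma (1975) for random-field magnets. The algorithm constructs a boundary-linked expander hierarchy (Räcke, 2002; Goranci et al., 2021). For this we adapt the cut-matching game (Khandekar et al., 2009; Räcke et al., 2014) and trimming with growing sink capacities (Saranurak and Wang, 2019; Chen et al., 2024). Recursive clustering has also been used to keep nodes idle in low-energy radio networks (Chang et al., 2020). Those algorithms act on individual edges, which our agents cannot afford to do, so we prove the versions that we need.

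*Statement of Contributions:* Our first contribution is an obstruction. Under any private algorithm, a group of $m$ agents with much fewer than $\sqrt m/\epsilon$ randomly placed outside links behaves almost as if it were isolated. Our second and main contribution is an algorithm that succeeds whenever every group clears this bound by a factor $n^{o(1)}$. It handles graphs of polynomial diameter and subpolynomial degree, although each agent speaks only $n^{o(1)}$ times. Together, these results identify two as the critical isoperimetric dimension and give the optimal error up to a factor $n^{o(1)}$.

## 2 Preliminaries

We write $\operatorname{Ave}(\theta)$ for the average of the entries of $\theta$, and $x^\pm=\max\{\pm x,0\}$. For a vector $\nu$ and a set $S$, let $\nu(S)=\sum_{i\in S}\nu_i$. The *oscillation* of a vector on a set is its maximum there minus its minimum.

### 2.1 Graph Theory

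Graphs are simple and undirected, with vertex set $V=\{1,\dots,n\}$. The neighbors of $i$ form the set $\mathcal N_i$, and $\partial S$ is the set of edges leaving $S$. Define
$$
h(G)=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|},\qquad 
\iota(G)=\min_{0<|S|\le n/2}\frac{|\partial S|}{\sqrt{|S|}} .
$$
These are the Cheeger constant and the two-dimensional isoperimetric constant. They satisfy $\iota(G)/\sqrt n\le h(G)\le\iota(G)$. For a graph with weights $w_{ij}$, let $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$.

### 2.2 Probability Theory

The Laplace law $\operatorname{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Centered Laplace, Gaussian and uniform variables are symmetric and log-concave, and so are linear combinations of independent variables with this property. If $X$ is such a variable with standard deviation $\sigma>0$, its density is at most $1/\sigma$, and $\mathbb P\{|X|>t\sigma\}\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). Together with Chebyshev's inequality, this gives
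$$
\mathbb P\{|X|\le\sigma/4\}\le\tfrac12,\qquad \mathbb P\{\sigma/4\le|X|\le3\sigma\}\ge\tfrac13 . \tag{1}
$$
Let $\ell=\lceil\log_2n\rceil$. An event holds *with high probability* (w.h.p.) if it fails with probability $n^{-\omega(1)}$. For example, $|X|\le\ell^2\sigma$ w.h.p.

## 3 Problem Statement

Agent $i$ knows $n$, its name, its value $\theta_i\in[0,1]$, and $\mathcal N_i$. The agents share a random seed, independent of the graph and known to the adversary. In round $k$, agent $i$ broadcasts a message $x_i(k)$, possibly empty, to its neighbors.

An *algorithm* specifies the law of $x_i(k)$ given the seed, the agent's initial knowledge, and the earlier messages it has sent or heard. The agents draw from these laws independently. Each agent's output is specified in the same way from its whole history, which may be infinite. This covers hidden states and private noise, since an agent can resample them conditionally on its history. The adversary sees the seed, every message, and its sender.

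**Definition 3.1 (Topology Privacy).** An algorithm is *$\epsilon$-private* if, for every $\theta$, all graphs $G,G'$ that differ in one edge, and every event $\mathcal O$ determined by the seed and the messages,
$$
\mathbb P_{G,\theta}(\mathcal O)\le e^\epsilon\,\mathbb P_{G',\theta}(\mathcal O).
$$

**Definition 3.2 (Accuracy).** An algorithm is *$(p,r)$-accurate* on $G$ if, for every $\theta$, with probability at least $1-p$ all agents output the same number and this number is within $r$ of $\operatorname{Ave}(\theta)$.

**Problem 1 (Topology-Private Average Consensus).** Find the connectivity that an $\epsilon$-private algorithm needs in order to be accurate, and the smallest achievable $r$.

The following theorem is our answer.

**Theorem 3.3 (Threshold and Optimal Error).** *There is an absolute constant $C$ such that, with $\Lambda=\exp\big(C\sqrt{\log n\log\log n}\big)$, the following hold for every $\epsilon\in(0,1]$ and all sufficiently large $n$.*

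*(i) For every $h>0$, there is an $\epsilon$-private algorithm with $n^{O(1)}$ rounds that is*
$$
\Big(\frac1n,\ \frac{\Lambda}{\epsilon h\sqrt n}\Big)\text{-accurate}
$$
*on all graphs with $\iota(G)\ge\Lambda/\epsilon$ and $h(G)\ge h$.*

*(ii) No $\epsilon$-private algorithm is $(1/3,1/5)$-accurate on all graphs with $\iota(G)\ge1/(40\epsilon)$.*

*(iii) If $\Lambda^3/\sqrt n\le h\le\sqrt n/(50\epsilon)$, no $\epsilon$-private algorithm is $\big(1/3,\,1/(250\epsilon h\sqrt n)\big)$-accurate on all the graphs in (i).*

On graphs with $\iota(G)\ge\iota\ge\Lambda/\epsilon$, taking $h=\iota/\sqrt n$ in (i) gives error $\Lambda/(\epsilon\iota)$. Thus $\iota$ governs whether consensus can be guaranteed, and $h$ governs its accuracy. Section 4 proves (ii) and (iii), and Section 5 proves (i).

## 4 Obstructions to Topology-Private Average Consensus

Fix a set $A$ of $m<n$ agents, a graph on $A$, a graph on $V\setminus A$, and agents $u_1,\dots,u_b\notin A$, not necessarily distinct. An *attachment* is a graph obtained by adding edges $u_1v_1,\dots,u_bv_b$ with distinct $v_1,\dots,v_b\in A$.

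**Proposition 4.1 (Impossibility Result).** *Let $\epsilon\le1$, $1\le b\le\min\{m,\sqrt m/\epsilon\}/30$, and $r<(n-m)/(2n)$. Then no $\epsilon$-private algorithm is $(1/3,r)$-accurate on all attachments, even for binary values.*

*Proof.* Fix $\theta$ and choose $(v_1,\dots,v_b)$ uniformly. Let $P$ be the resulting law of the seed and the messages. Reveal the seed and then the messages one at a time, in order of rounds. For $v\in A$, let $\pi_v(t)$ be the conditional probability, after $t$ messages, that $v$ has an outside link. This is a martingale starting at $p=b/m$.

Suppose $v$ has an outside link, and move it to a uniformly chosen agent of $A$ that has none. This changes two edges and produces a uniform attachment in which $v$ has no outside link. Hence the laws of the messages conditioned on the two cases are within a factor $e^{2\epsilon}$. It follows that $e^{-2\epsilon}p\le\pi_v(t)\le e^{2\epsilon}p\le1/4$, and so
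$$
\operatorname{var}\pi_v(t)\le p^2(e^{2\epsilon}-1)(1-e^{-2\epsilon})\le5.6\,p^2\epsilon^2 .
$$

Define a second law $P'$ as follows. Each agent of $A$ uses the rule it follows when it has no outside link. Every other message is drawn from its conditional law under $P$ given the past. Under $P'$, the agents of $A$ behave as an isolated network.

Let $\varphi(x)=-\log(1-x)$. If message $t$ is sent by $v\in A$, Bayes' rule shows that its conditional law under $P'$ has density $(1-\pi_v(t))/(1-\pi_v(t-1))$ with respect to its conditional law under $P$. This message therefore contributes
$$
\mathbb E\big[\varphi(\pi_v(t))-\varphi(\pi_v(t-1))\big]
$$
to the relative entropy of $P$ with respect to $P'$. Messages from outside $A$ contribute nothing. By convexity, the displayed quantity is nonnegative for every $t$, whoever the sender is. Since $\varphi''\le16/9$ on $[0,1/4]$, the relative entropy up to any time $t$ is at most
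$$
\sum_{v\in A}\big(\mathbb E\varphi(\pi_v(t))-\varphi(p)\big)\le\frac89\sum_{v\in A}\operatorname{var}\pi_v(t)\le\frac{5\epsilon^2b^2}{m}.
$$
By Pinsker's inequality, $P$ and $P'$ are within $0.06$ in total variation. The bound is uniform in $t$, so it also holds for infinite executions.

A fixed $v\in A$ has an outside link with probability $p<0.04$. Its output is therefore within $0.1$, in total variation, of a law that does not depend on the values outside $A$. In particular, its outputs for $\theta=0$ and $\theta=\mathbf 1_{V\setminus A}$ are within $0.2$ of each other. Accuracy would place them in disjoint intervals with probability at least $2/3$ each, a contradiction. ∎

*Proof of Theorem 3.3(ii).* Take both sides to be cliques, with $m=\lfloor n/2\rfloor$ and $b=\lfloor\sqrt m/(30\epsilon)\rfloor$. Every cut has at least $b$ edges, so $\iota(G)\ge b/\sqrt m\ge1/(40\epsilon)$. Apply Proposition 4.1. ∎

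*Proof of Theorem 3.3(iii).* Let $b=\lfloor\sqrt n/(40\epsilon)\rfloor$ and $s=\lfloor b/h\rfloor$, so that $1\le s\le n/4$. Take cliques on $A$ and $V\setminus A$, with $m=n-s$, and spread $u_1,\dots,u_b$ as evenly as possible.

We check that every attachment belongs to the class in (i). First let $S\subseteq V\setminus A$. Then $|\partial S|\ge|S|b/s\ge h|S|$. Indeed, this is clear for $S=V\setminus A$, and otherwise each vertex of $S$ has at least $\lfloor b/s\rfloor+1$ outgoing edges. If $|S|\ge s/2$, it follows that
$$
|\partial S|/\sqrt{|S|}\ge b/\sqrt{2s}\ge\sqrt{bh/2}\ge\Lambda/\epsilon .
$$
If $|S|<s/2$, each vertex of $S$ has at least $s/2+b/s-1\ge\sqrt{2b}-1\ge\Lambda/\epsilon$ outgoing edges. A general set with $|S|\le n/2$ satisfies $|\partial S|\ge|\partial(S\setminus A)|+(n/4-1)|S\cap A|$, so both isoperimetric bounds extend to it.

Proposition 4.1 now excludes every $r<s/(2n)$, and $s/(2n)\ge1/(200\epsilon h\sqrt n)$. ∎

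## 5 Topology-Private Average Consensus Algorithm

The algorithm merges agents into larger and larger clusters. A cluster of $m$ agents acts as one node whose measurements have noise about $\sqrt m/\epsilon$. The isoperimetric condition ensures that the signal on its outgoing links exceeds this noise.

The difficulty is that each level of merging multiplies both the noise and the number of uses of each link. We keep these factors polylogarithmic, while the number of links between clusters falls at each level by a much larger factor, of order
$$
B=2^{\lceil\sqrt{\ell\log_2\ell}\,\rceil}.
$$
Finding the clusters takes $B^{O(1)}$ operations per level, but those costs add across levels.

Throughout, $n$ is large, so $B$ exceeds every power of $\ell$ that occurs. We use the tolerances
$$
\rho=B^{-4},\quad\delta=B^{-9},\quad\gamma=B^{-21},\quad\kappa=B^{-23},\quad\eta=B^{-60}.
$$
Only polynomially many w.h.p. events are needed. Their failure changes each expectation below by $n^{-\omega(1)}$, which the stated bounds absorb.

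### 5.1 Queries and Differential Privacy

Each agent first announces its value (Remark 5.8 shows how to protect it too). Its *record* consists of its name, the seed, and the messages it has sent, so its neighbors know its record. In each later round, depending only on its record, the agent either stays silent or sends
$$
x_i(k)=\sum_{j\in\mathcal N_i}f_{ij}(k)+\xi_i(k),\qquad \xi_i(k)\sim\operatorname{Lap}(2Q/\epsilon). \tag{2}
$$
Here $f_{ij}(k)$ is a function of the records of $i$ and $j$, clipped to $[-1,1]$. The agent stops after $Q$ such messages. All other random choices come from the seed, which supplies independent variables indexed by rounds and labels. Undefined operations return zero.

**Proposition 5.1 (Differential Privacy).** *Every algorithm of this form is $\epsilon$-private.*

*Proof.* Given the seed and $\theta$, the density of the messages is a product of Laplace densities. Adding or deleting an edge moves the centers of at most $2Q$ factors, each by at most one. The product changes by a factor of at most $e^\epsilon$. ∎

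We abstract (2) so that it also applies to clusters.

**Definition 5.2 (Query Network).** A query network has a set $I$ of at most $n$ nodes, each with a record. It has symmetric weights $w_{ij}\ge0$ with $w_{ii}=0$, and degrees $\deg_i=w(i,I)$ whose sum is at most $n^2$. Some nodes are *active*. An active node $i$ makes a *query* by specifying numbers $f_j\in[-1,1]$, each a function of the records of $i$ and $j$. The answer
$$
\frac1{d_i}\Big(\sum_jw_{ij}f_j+\xi\Big) \tag{3}
$$
is added to its record. Here $\deg_i\le d_i\le2\deg_i$. The noise $\xi$ is a fresh sample from a fixed symmetric log-concave law, whose standard deviation satisfies $1\le\sigma_i\le\eta d_i$.

A node *knows* a quantity if it is a function of its record. Nodes need not know $w_{ij}$ or $d_i$. A query of *amplitude* $a$ uses $f/a$, clipped to $[-1,1]$, and multiplies the answer by $a$. All amplitudes below are chosen so that w.h.p. no clipping occurs. Statements about distributions refer to the unclipped computation.

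A *measure* is a vector $\nu$ with $d_i/B\le\nu_i\le2d_i$ such that node $i$ knows $\nu_i/d_i$. In particular, $\nu_i\ge1$ and the total measure is at most $4n^2$. For a set $J$ of active nodes, define
$$
\mu^J_i=d_i/B+w(i,I\setminus J),\qquad i\in J .
$$
Querying the indicator of $I\setminus J$ and adding $2/B$ to the answer gives, w.h.p., a measure between $\mu^J$ and $3\mu^J$.

A partition into *cells* is represented by labels in the records. We write $j\sim i$ if $i$ and $j$ have the same label. Cells are split by appending symbols to labels.

### 5.2 Potentials and Exchanges

Fix a measure $\nu$, a partition, and a *capacity* $c\in[1,\ell^{18}]$. Let $\psi(z)$ be $z/\delta$ clipped to $[-1,1]$.

**Lemma 5.3 (Potentials).** *For each vector $s$, the equations*
$$
\nu_i(s_i-U_i)=c\sum_{j\sim i}w_{ij}\,\psi(U_i-U_j) \tag{4}
$$
*have a unique solution $U$, called the potential of $s$. It is nondecreasing in $s$. On each cell, it has the same $\nu$-mean as $s$ and lies between the extreme values of $s$.*

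*If $\|s\|_\infty\le B^2$ and each node knows $s_i$ within $\gamma/4$, then $B^{12}$ queries per node give, w.h.p., values $\tilde U_i\in\gamma\mathbb Z$ with $|\tilde U_i-U_i|\le\gamma$.*

*Proof.* With $\tau=\delta/(2B^2)$, consider the map
$$
U_i\mapsto U_i+\tau\Big(s_i-U_i-\frac c{\nu_i}\sum_{j\sim i}w_{ij}\psi(U_i-U_j)\Big).
$$
It preserves order in both $U$ and $s$, because $\tau(1+cB/\delta)\le1$. Adding a constant $t$ to $U$ adds $(1-\tau)t$ to the image. The map is therefore a $(1-\tau)$-contraction in the maximum norm, which gives existence, uniqueness and monotonicity. Comparison with constant vectors gives the range. Summing (4) over a cell gives the mean.

Each iteration takes one query and w.h.p. has error at most $\tau(\gamma/4+cB\ell^2\eta)$. After $B^{12}$ iterations from zero, the total error is at most $\gamma/2$. Round the result to $\gamma\mathbb Z$. ∎

We next turn a potential into an averaging operation that acts over long distances but takes only three queries per node. Let $\|s\|_\infty\le1$ and $r=s-U$. Define the flow
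$$
g_{ij}=c\,w_{ij}\,\psi(\tilde U_i-\tilde U_j)^+\quad\text{for }j\sim i,
$$
and $g_{ij}=0$ otherwise. Let $\mathrm{in}_i$ and $\mathrm{out}_i$ be the total flows into and out of $i$. Using two queries, node $i$ fixes a known ratio $t_i/d_i$ such that, w.h.p.,
$$
\kappa d_i\le t_i-\max\{\mathrm{in}_i,\mathrm{out}_i\}\le3\kappa d_i .
$$
Put $\alpha_i=t_i-\mathrm{in}_i$ and $\beta_i=t_i-\mathrm{out}_i$. By (4), $\mathrm{out}_i-\mathrm{in}_i$ is within $2c\,d_i\gamma/\delta$ of $\nu_ir_i$. Hence
$$
|\alpha_i-\nu_ir_i^+|\le\delta\nu_i,\qquad|\beta_i-\nu_ir_i^-|\le\delta\nu_i . \tag{5}
$$

Start mass $\alpha_i$ at each node $i$. Mass at $i$ moves to $j$ with probability $g_{ij}/t_i$ and stops with probability $\beta_i/t_i$. Since $\tilde U$ strictly decreases along each path, a path has at most $3/\gamma$ nodes. By induction in this order, mass $t_i$ visits $i$, mass $g_{ij}$ moves from $i$ to $j$, and mass $\beta_i$ stops at $i$.

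Let $M_{uv}$ be the mass that starts at $u$ and stops at $v$. The *exchange* of $s$ is the linear map
$$
(Tx)_i=x_i+\frac1{10\nu_i}\sum_j(M_{ij}+M_{ji})(x_j-x_i).
$$

**Lemma 5.4 (Exchanges).** *The matrix $T$ is stochastic, acts within cells, and is self-adjoint in $L^2(\nu)$ with spectrum in $[0,1]$. For every set $S$,*
$$
\|T\mathbf 1_S-\mathbf 1_S\|_{L^1(\nu)}\le\frac c5\sum_{i\in S,\ j\notin S,\ j\sim i}w_{ij}. \tag{6}
$$
*Suppose that $x$ has oscillation at most $a$ on a cell $C$, and node $i$ knows $x_i$. With three queries each, in $O(1/\gamma)$ rounds, the nodes of $C$ can compute $Tx+e$. The error $e$ is a linear function of the fresh noises that does not depend on $x$. Each $e_i$ has standard deviation at most $\delta a/\ell^2$, and*
$$
\sum_{i\in C}\nu_ie_i=\frac{ca}5\sum_{i\in C}\xi_i, \tag{7}
$$
*where $\xi_i$ is the noise in the third query of $i$.*

We call $a$ the amplitude of this application of $T$.

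*Proof.* By (5), $\alpha_i+\beta_i\le3\nu_i$, so $T_{ii}\ge0.7$. This and the symmetry of $\nu_iT_{ij}$ give the first claims. The left side of (6) is one fifth of the mass of paths with exactly one end in $S$. Each such path crosses the cut, which proves (6).

Let $y_i$ and $z_i$ be the mean values of $x$ at the start and at the end of the paths through $i$. Then
$$
y_i=x_i+\frac1{t_i}\sum_jg_{ji}(y_j-x_i),\qquad z_i=x_i+\frac1{t_i}\sum_jg_{ij}(z_j-x_i).
$$
The nodes compute $y$ in decreasing order of $\tilde U$, and $z$ in increasing order. Each value of $\tilde U$ has its own round, and each node queries once in each pass. Now let
$$
F_{ij}=g_{ij}(z_j-y_i)-g_{ji}(z_i-y_j).
$$
By the Markov property, $g_{ij}(z_j-y_i)$ is the integral of $x_{\rm end}-x_{\rm start}$ over the paths that move from $i$ to $j$. Paths that both enter and leave $i$ cancel in $\sum_jF_{ij}$. Therefore $(Tx)_i=x_i+\sum_jF_{ij}/(10\nu_i)$, which takes one more query.

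Use amplitude $2ca$ for all three queries. Each step of a pass averages earlier errors and adds noise of standard deviation at most $2ca\eta/\kappa$. So the errors in $y$ and $z$ have standard deviation at most $6ca\eta/(\kappa\gamma)$, and w.h.p. nothing is clipped. The final error has standard deviation at most $2c^2Ba\eta/(\kappa\gamma)\le\delta a/\ell^2$. Finally, $F$ remains antisymmetric when formed from the noisy $y$ and $z$, which gives (7). ∎

Identity (7) is what keeps the noise small across levels. Errors accumulated along the paths do not affect the total over a cell.

### 5.3 Decomposition into Well-Connected Cells

The following *splitting procedure* refines a given partition, with $\nu$ and $c$ fixed. It maintains a list of linear operations, initially empty. Each exchange in the list keeps the partition and the amplitude with which it was created.

To *sample* is to apply the list to the zero vector with fresh noise. Let $Y$ denote a generic sample. Let $D_{uv}$ be the standard deviation of $Y_u-Y_v$, conditionally on the history. Stage $j=1,2,\dots$ uses the scale $a=2^{-j}$ and has three parts.

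1. Append the operation that adds an independent $N(0,a^2)$ variable at each node.
2. Repeat the following step $\ell^8$ times. Take a sample $y$. Draw common uniform $\lambda\in\{2a\cdot2^{-q}:q=0,\dots,\ell\}$ and $\phi\in[0,2\pi)$. Compute the potential of $s_i=\cos(y_i/\lambda+\phi)$. According to a common fair coin, do one of the following:
   - append the exchange of $s$, with amplitude $2\ell^2a$;
   - split every cell by whether $\tilde U_i>t$, for a common uniform $t\in[-2,2]$.
3. Repeat $\ell^2$ times: take a sample $y$ and a common uniform $t\in[0,1)$, and split every cell by the value of $\lfloor8y_i/a+t\rfloor$.

A *window* is a block of $\ell$ consecutive stages. It contains at most $\ell^9$ exchanges.

**Lemma 5.5 (Splitting).** *Run at most $\ell^{15}$ stages, which takes $B^{O(1)}$ rounds.*

*(i) The expected weight of the edges cut inside an initial cell $C_*$ is at most $7\ell\,\nu(C_*)/c$.*

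*(ii) Let $W$ be the product of the exchanges in a window. W.h.p., any two nodes $u,v$ in the same cell at the end of the window have rows satisfying $\|W_u-W_v\|_1\le1/10$.*

*Proof.* We first show that w.h.p. $D_{uv}\le a$ for all $u\sim v$ at the start of each stage. This holds initially because $Y=0$. Part 1 raises the bound to $\sqrt3a$. An exchange averages within cells and raises it by at most $4\delta a$. Thus $D_{uv}\le2a$ throughout part 2, which justifies the amplitudes. By (1), each repetition of part 3 separates a pair with $D_{uv}>a/2$ with probability at least $1/2$. This completes the induction.

For (ii), let $a$ be the first scale of the window. The Gaussian vector added at that stage is independent of all other noises. At the end of the window, it contributes $a^2\|W_u-W_v\|_2^2$ to $D_{uv}^2$. Hence $\|W_u-W_v\|_2\le2^{-\ell}\le1/n$, and (ii) follows from the Cauchy–Schwarz inequality.

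For (i), we show that part 2 makes $Y$ nearly constant on the cells, and then bound the cuts. For a cell $C$, let $\bar Y_C$ be the $\nu$-mean of $Y$ on $C$, and put
$$
\Phi(C)=\sum_{u\in C}\nu_u\operatorname{var}(Y_u-\bar Y_C),\qquad
\Psi(C)=\nu(C)\Phi(C)=\sum_{\{u,v\}\subseteq C}\nu_u\nu_vD_{uv}^2 .
$$
Call $C$ *settled* if $\Phi(C)\le\rho^2a^2\nu(C)$.

*Progress in one step.* We claim that if $C$ is not settled, one step of part 2 leaves cells whose values of $\Psi$ have expected sum at most $(1-\ell^{-6})\Psi(C)$.

Pairs with $D_{uv}>\rho a$ account for at least half of $\Psi(C)$. For such a pair, $\lambda\in[D_{uv},2D_{uv})$ with probability $1/(\ell+1)$. In that case (1) gives $|y_u-y_v|/\lambda\in[1/8,3]$ with probability at least $1/3$. The random phase then gives $|s_u-s_v|\ge\sin(1/16)>3/50$ with probability at least $2/3$. When this happens, one of $|r_u|$, $|r_v|$, $|U_u-U_v|$ is at least $1/50$. Writing $R=\{u\in C:|r_u|\ge1/50\}$ and summing over pairs, we obtain
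$$
\mathbb E\Big[\lambda^2\nu(C)\nu(R)+\sum_{\{u,v\}\subseteq C:\ |U_u-U_v|\ge1/50}\nu_u\nu_vD_{uv}^2\Big]=\Omega\big(\Psi(C)/\ell\big). \tag{8}
$$

A split separates each pair in the last sum with probability $\Omega(1)$, and so removes its term from $\Psi$.

An exchange, apart from its noise, reduces $\Phi(C)$ by at least $\frac1{10}\sum_{u,v\in C}M_{uv}D_{uv}^2$, because $T^2\preceq T$. Discard the paths that start where $r<0$ or stop where $r>0$. By (5), their mass is at most $2\delta\nu(C)$. A remaining path from $u$ to $v$ has $\tilde U_u\ge\tilde U_v$, and hence $s_u-s_v\ge|r_u|+|r_v|-2\gamma$. If it has an end in $R$, then w.h.p.
$$
\ell^2D_{uv}\ge|y_u-y_v|\ge\lambda/60 .
$$
By (5), such paths have mass at least $\nu(R)/100-3\delta\nu(C)$. The noise adds at most $4\delta^2a^2\nu(C)$ to $\Phi(C)$. So the exchange reduces $\Psi(C)$ by at least
$$
\Omega(\ell^{-4})\,\lambda^2\nu(C)\nu(R)-O(\delta)\,a^2\nu(C)^2 .
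$$
The last term is $O(\delta/\rho^2)\Psi(C)=O(\Psi(C)/B)$. Together with (8), this proves the claim.

*The state after part 2.* We always have $\Psi\le n^5a^2$, and an unsettled cell has $\Psi\ge\rho^2a^2$. Apply the claim to the cell of a fixed node until that cell is first settled. By Markov's inequality, this happens within the $\ell^8$ steps w.h.p. Afterwards, the sum of $\Phi$ over the descendants of that cell can grow only through noise. Consequently, at the end of part 2, w.h.p.
$$
\sum_{C\subseteq C_*}\Phi(C)\le2\rho^2a^2\nu(C_*). \tag{9}
$$

*Cuts in part 3.* Let $C$ be a cell at the end of part 2. An edge of $C$ is cut only if some endpoint $u$ receives a different integer than $\bar y_C$ would. In one repetition, this has probability at most $8\,\mathbb E|y_u-\bar y_C|/a$. By (9), Cauchy–Schwarz, and $\deg_u\le B\nu_u$, the expected weight cut in one stage is $O(\ell^2B\rho)\,\nu(C_*)$.

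*Cuts in part 2.* Let $m$ be a $\nu$-median of $\tilde U$ on a cell $C$. Multiply (4) by $U_i-m$ and sum over $C$ to get
$$
c\sum_{\{i,j\}\subseteq C}w_{ij}(U_i-U_j)\psi(U_i-U_j)\le2\sum_{i\in C}\nu_i|U_i-m| .
$$
A split cuts expected weight $\frac14\sum_{\{i,j\}\subseteq C}w_{ij}|\tilde U_i-\tilde U_j|$. Its smaller side has expected measure $\frac14\sum_{i\in C}\nu_i|\tilde U_i-m|$. Since $|z|\le z\psi(z)+\delta$, the first quantity is at most $2/c$ times the second, plus $O(\delta B)\nu(C)$.

A node is on the smaller side at most $3\ell$ times, since the measure of its cell halves each time. The main terms therefore sum to at most $6\ell\,\nu(C_*)/c$. All remaining terms, including those of part 3, sum to less than $\ell\,\nu(C_*)/c$. ∎

The exchanges of a window may pass through nodes that are later split off. The next result removes this dependence, so that each cell can operate on its own.

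**Proposition 5.6 (Decomposition).** *In $B^{O(1)}$ rounds, a set $J$ of active nodes can be partitioned so that w.h.p. every cell $A$ satisfies*
$$
w(S,A\setminus S)\ge\ell^{-15}\min\{\mu^A(S),\mu^A(A\setminus S)\}\quad\text{for all }S\subseteq A. \tag{10}
$$
*Moreover, $\mathbb E\sum_Aw(A,I\setminus A)=O(\mu^J(J))$.*

*Proof.* We describe one attempt, which finishes some cells and leaves a remainder $J'$.

*Splitting.* Take a measure $\nu$ between $\mu^J$ and $3\mu^J$. Starting from the single cell $J$, run the splitting procedure with capacity $\ell^2$. Stop after a common number of windows, uniform in $\{1,\dots,\ell^{14}\}$. By Lemma 5.5(i), the expected weight cut is at most $7\nu(J)/\ell$ in total, and at most $7\nu(J)/\ell^{15}$ in the last window.

Let $C$ be a final cell, and let $C_0\supseteq C$ be its ancestor at the start of the last window. We claim that
$$
\nu(S)\le\ell^{11}w(S,C_0\setminus S)\quad\text{if }S\subseteq C\text{ and }\nu(S)\le\nu(C\setminus S). \tag{11}
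$$
By Lemma 5.5(ii), $W\mathbf 1_S$ has oscillation at most $0.1$ on $C$. So it is either at most $0.55$ on all of $S$, or at least $0.45$ on all of $C\setminus S$. In both cases $\|W\mathbf 1_S-\mathbf 1_S\|_{L^1(\nu)}\ge0.45\,\nu(S)$. Exchanges are contractions of $L^1(\nu)$, so telescoping and (6) bound this norm by $\ell^{11}w(S,C_0\setminus S)/5$. This proves (11).

*Trimming.* We now remove nodes in steps $q=1,\dots,\ell^2$, with capacity $c=\ell^{14}$. If $A$ is the surviving part of a final cell $C$, set
$$
b_i=c\,w(i,C_0\setminus A)+w(i,J\setminus C_0),\qquad i\in A .
$$
One query gives $b_i/\nu_i$ within $\gamma/4$. In step $q$, compute the potential $U^q$ of $b/\nu$ on the surviving cells. Then remove the nodes at which $\tilde U^q_i$ exceeds a common uniform threshold in $[2q,2q+1]$.

Let $\Delta_0$ be the initial sum of the $b_i$, so that $\mathbb E\Delta_0\le28\nu(J)/\ell$. For $q\ge1$, let
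$$
\Delta_q=c\sum w_{ij}\big(1-\psi(U^q_j-U^q_i)\big),
$$
where the sum is over $i\sim j$ such that $i$ survives step $q$ and $j$ is removed in it. Restricted to the survivors, $U^q$ is the potential of $\hat b/\nu$, where $\hat b_i=b_i+c\sum_jw_{ij}\psi(U^q_j-U^q_i)$ and $j$ ranges over the same removed nodes. The updated $b$ dominates $\hat b$ and exceeds it by $\Delta_q$ in total. By Lemma 5.3, on the survivors,
$$
U^{q+1}\ge U^q\ge0,\qquad\sum_i\nu_i(U_i^{q+1}-U_i^q)=\Delta_q . \tag{12}
$$

Let $L_q=\{i:U^q_i\ge2q-1/2\}$. This set contains every node removed in step $q$. Survivors of step $q-1$ have $U^{q-1}\le2q-1+\gamma$, so (12) gives $\nu(L_q)\le3\Delta_{q-1}$. The same bound holds for $q=1$, because $\sum_i\nu_iU_i^1=\Delta_0$.

An edge contributes to $\Delta_q$ only if it meets $L_q$ and the threshold falls in a given interval of length at most $2\delta$. Hence, conditionally on the past,
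$$
\mathbb E\Delta_q\le4c\delta B\,\nu(L_q)\le\Delta_{q-1}/2 .
$$
It follows that w.h.p. $L_q$ is empty in the last step. The final cells and the final $b$ then have a potential below $2\ell^2$.

*Expansion.* Summing (4) over a subset $S$ of a surviving cell $A$ gives
$$
b(S)\le2\ell^2\nu(S)+c\,w(S,A\setminus S).
$$
If $\nu(S)\le\nu(A\setminus S)$, then (11) gives $\nu(S)\le\ell^{11}\big(w(S,A\setminus S)+b(S)/c\big)$. Combining the two, $\nu(S)\le4\ell^{11}w(S,A\setminus S)$. Therefore
$$
\mu^A(S)\le\nu(S)+b(S)\le\ell^{15}w(S,A\setminus S),
$$
which proves (10).

*Repetition.* The set $J'$ of removed nodes has measure at most $3\sum_{q\ge0}\Delta_q$. By (12), the final $b_i$ sum to at most $\sum_{q\ge0}\Delta_q$. They count every edge from a surviving cell to the rest of $J$. Thus
$$
\mathbb E\,\mu^{J'}(J')\le4\sum_{q\ge0}\mathbb E\Delta_q=O(\nu(J)/\ell)\le\mu^J(J)/2,
$$
and the finished cells have expected total boundary $O(\mu^J(J))$. Repeat the attempt on $J'$. After $\ell^2$ attempts no node remains w.h.p., and the expected boundaries form a geometric series. ∎

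### 5.4 Averaging Inside a Cell

Fix cells satisfying (10), and a measure with $\mu^A\le\nu\le3\mu^A$ on each cell $A$. Write $\sigma[A]=(\sum_{i\in A}\sigma_i^2)^{1/2}$.

**Proposition 5.7 (Averaging).** *After a preparation of $B^{O(1)}$ rounds, w.h.p. every cell $A$ can perform the following operation whenever it is needed. Given inputs $x_i$ with oscillation at most a known number $a$, its members w.h.p. all obtain the same value*
$$
\frac1{\nu(A)}\Big(\sum_{i\in A}\nu_ix_i+a\xi\Big).
$$
*Here $\xi$ is a fresh sample from a fixed symmetric log-concave law with standard deviation at most $\ell^{24}\sigma[A]$. The operation takes $B^{O(1)}$ rounds and at most $3\ell^{14}$ queries per member, and it involves no node outside $A$.*

*Proof.* Use capacity $c=\ell^{18}$. Inequality (10) holds with $\nu$ in place of $\mu^A$ and $\ell^{-16}$ in place of $\ell^{-15}$.

*Potentials are nearly constant on $A$.* Let $U$ be the potential of some $s$ with $\|s\|_\infty\le1$. Suppose that $S=\{i\in A:U_i>t\}$ has $0<\nu(S)\le\nu(A)/2$. Summing (4) over $S$ shows that the edges from $S$ to $\{U\le t-\delta\}$ have weight at most $2\nu(S)/c$. By expansion, the edges from $S$ to $\{t-\delta<U\le t\}$ have weight at least $\ell^{-16}\nu(S)/2$. That set therefore has measure at least $\nu(S)/B^2$.

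So lowering $t$ by $\delta$ multiplies $\nu(S)$ by at least $1+B^{-2}$. The same argument applies to $-U$. Hence $U$ has oscillation $O(\delta B^2\ell)\le0.01$ on $A$, and it is within $0.01$ of the $\nu$-mean of $s$.

*Preparation.* A *trial* runs one window of the splitting procedure from the given cells, with temporary labels and a new list. Call a resulting part $A^\circ\subseteq A$ a *core* if $\nu(A^\circ)\ge0.9\,\nu(A)$. If there is no core, expansion shows that the weight cut is at least $\ell^{-16}\nu(A)/18$. By Lemma 5.5(i), a core exists with probability at least $1/2$. Suppose it does.

The nodes identify the core as follows. Give each temporary label a random sign, and compute the potential of these signs on $A$. It has the sign of the core everywhere. After $\ell^2$ repetitions, w.h.p. the core consists exactly of the nodes whose own sign always agreed with that of their computed potential.

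Let $T$ be the exchange on $A$ of $s=\mathbf 1_{A\setminus A^\circ}$. Outside the core we have $r_i\ge0.89$. There $t_i\ge\alpha_i\ge0.8\nu_i$ and $\beta_i\le3\kappa d_i$. A path therefore stops outside the core with probability at most $(3/\gamma)\cdot4\kappa B\le1/2$. It follows that every row of $T$ outside the core puts weight at least $0.04$ on the core. Rows in the core do so as well, since $T_{ii}\ge0.7$.

By Lemma 5.5(ii), the oscillation of $Wx$ on the core is at most one tenth of the oscillation of $x$ on $A$. Thus $TW$ multiplies oscillations on $A$ by at most $0.97$.

If there is no core, the same instructions still produce exchanges, and these cannot increase the oscillation on $A$. Concatenate the exchanges from $\ell^2$ trials. W.h.p. this gives a sequence of at most $\ell^{12}$ exchanges whose product multiplies oscillations on every cell by at most $1/4$.

*The operation.* Apply the sequence $\ell^2$ times, with amplitude $2a\cdot2^{-q}$ in pass $q=0,1,\dots$. By Lemma 5.4 and induction, w.h.p. the oscillation is at most $a2^{-q}$ before pass $q$, and at most twice that during it. By (7), $\sum_i\nu_ix_i$ changes only by a fixed linear combination of fresh noises, with standard deviation at most $\ell^{24}a\sigma[A]/2$.

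Finally, put $a'=2^{-\ell^2/2}a$ and draw a fresh uniform $t\in[0,1)$ for the cell. Each member replaces its value $x$ by $a'(\lfloor x/a'+t\rfloor-t+1/2)$. The values lie within $2^{-\ell^2}a$ of their $\nu$-mean, so w.h.p. all members get the result that this mean would give. That result equals the mean plus an independent uniform variable on $[-a'/2,a'/2]$. Since $\nu(A)a'\le a\le a\sigma[A]$, this last noise can be included in $\xi$. ∎

### 5.5 Convergence and Accuracy

We now assemble the algorithm. Set
$$
K=\ell^{25},\qquad k_*=\lceil10\ell/\log_2B\rceil,\qquad H=K^{k_*},\qquad\Gamma=B^{61}H .
$$
The choice of $B$ gives $H=B^{O(1)}$. Let $\sigma_0=2\sqrt2Q/\epsilon$ be the standard deviation of the noise in (2).

The main routine compares $\operatorname{Ave}(\theta)$ with a common number $t\in[0,1]$ and gives each agent a *decision* $\pm1$. At level $k=0,\dots,k_*$, the undecided agents are partitioned into clusters. Every member of a cluster holds a copy of its record. The weight between two clusters is the number of links joining them. Clusters that have decided remain as inactive nodes.

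An active cluster $A$, containing $|A|$ agents, can make queries of the form (3) with some denominator $z_A>0$ in place of $d_A$. Each query costs at most $K^k$ messages per agent, and its noise satisfies
$$
\sigma_0\sqrt{|A|}\le\sigma_A\le K^k\sigma_0\sqrt{|A|}. \tag{13}
$$
The cluster also has a *balance* $X_A$ and knows $X_A/z_A$. At level zero the clusters are single agents, with $z_i=1$ and $X_i=h(\theta_i-t)$.

Each level has three steps, except that level $k_*$ has only the first.

1. **Calibration.** Each active cluster makes $\ell^2$ queries with $f=0$, and lets $u_0$ be the largest absolute answer. It makes one query with $f=1$ and obtains $u_1$. If $u_1<\Gamma u_0$, it *fails* and decides on the sign of $X_A$. Otherwise it sets $d_A=\frac32u_1z_A$ by rescaling its answers.
2. **Spreading.** For a common number of rounds, uniform in $\{1,\dots,B\}$, each active cluster queries the decisions of its neighbors, counting undecided ones as zero. If an answer has absolute value at least $2/B$, the cluster decides on its sign.
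3. **Merging.** Apply Proposition 5.6 to the clusters that are still active, and prepare the cells as in Proposition 5.7. Each cell $A$ becomes a cluster of the next level, with $z_A=\nu(A)$. Each member $i$ clips $X_i$ to $[-4d_i,4d_i]$. The cell averages the numbers $X_i/\nu_i$ with $a=8B$, and the result defines $X_A/z_A$.

To make a query for the new cluster, each member $i$ first queries its links leaving $A$ and obtains
$$
x_i=\frac1{\nu_i}\Big(\sum_{j\notin A}w_{ij}f_j+\xi_i\Big).
$$
Since $\nu_i\ge w(i,I\setminus A)$, w.h.p. $|x_i|\le2$. The cell averages these numbers with $a=4$. By Proposition 5.7, the result has the required form. Its noise has standard deviation between $\sigma[A]$ and $K\sigma[A]$, and it takes at most $K$ queries per member. This establishes (13) and the cost bound by induction.

The full algorithm performs $2\ell$ steps of bisection on $[0,1]$, rerunning the routine for each comparison, and outputs the final midpoint.

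*Proof of Theorem 3.3(i).*

*Privacy and time.* Each level lasts $B^{O(1)}$ of its own rounds. An agent therefore sends at most $2\ell(k_*+1)B^{O(1)}H=B^{O(1)}$ messages. This bound does not depend on the noise level, and we take it as $Q$. Privacy on all graphs follows from Proposition 5.1. A round at one level lasts $B^{O(1)}$ rounds of the level below, so the total time is $B^{O(k_*)}=n^{O(1)}$.

*Calibration.* By (1) and the tail bound, w.h.p.
$$
\sigma_A/4\le u_0z_A\le\ell^2\sigma_A,\qquad|u_1z_A-\deg_A|\le\ell^2\sigma_A .
$$
A cluster that passes thus satisfies
$$
\deg_A\ge\Gamma\sigma_A/5\ge B^{60}H\sigma_0\sqrt{|A|} \tag{14}
$$
and $\deg_A\le d_A\le2\deg_A$. So the conditions of Definition 5.2 hold in steps 2 and 3.

A cluster that fails has $\deg_A\le\iota_0\sqrt{|A|}$, where $\iota_0=2\Gamma\ell^2H\sigma_0=B^{O(1)}/\epsilon$. Choose $C$ so that $\Lambda/\epsilon\ge3\iota_0$. Because $\iota(G)>\iota_0$, only a cluster with more than $n/2$ agents can fail. Hence at most one cluster ever fails, and w.h.p. every other decision is a copy of its decision.

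*Every agent decides.* Let $J_q$ be the set of active clusters after $q$ rounds of spreading at some level. A cluster with weight above $3d_A/B$ to decided nodes would decide in the next round. Therefore
$$
w(J_q,I\setminus J_q)\le3d(J_q)/B+d(J_q\setminus J_{q+1}).
$$
Averaging over $q\in\{1,\dots,B\}$, the set $J$ entering step 3 has $\mathbb E\mu^J(J)\le5d(J_0)/B$. By Proposition 5.6, each level multiplies the expected total degree of the active clusters by $O(1/B)\le B^{-1/2}$.

At level $k_*$, this expectation is at most $n^2B^{-k_*/2}+n^{-\omega(1)}\le2n^{-3}$. Degrees are integers and $G$ is connected. So, except with probability $O(n^{-3})$, either no cluster is active or the only one is $V$. In the latter case it has degree zero, fails, and decides.

*The decision is correct.* Let $Z=h\sum_{v\in V}(\theta_v-t)$. Until the first decision, the clusters partition $V$, and their construction does not use the balances. Let $N_A$ be the sum of the noises added to balances inside $A$, over all levels so far. Given the clusters, these noises are independent, and one level contributes standard deviation at most $BH\sigma_0\sqrt{|A|}$. So w.h.p.
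$$
|N_A|\le B^2H\sigma_0\sqrt{|A|}\quad\text{for every cluster }A. \tag{15}
$$
In the absence of clipping, $X_A=h\sum_{v\in A}(\theta_v-t)+N_A$. If $|A|\le n/2$, then $h|A|\le\deg_A$. By (14) and (15), $|X_A|\le2\deg_A$, so such balances are never clipped.

The clusters with more than $n/2$ agents form an increasing chain, whose last member makes the first decision. Each of them satisfies $h(n-|A|)\le\deg_A$. There are two cases.

If no balance in the chain is clipped, its last member has
$$
|X_A-Z|\le\deg_A+|N_A|\le2\iota_0\sqrt n .
$$

Otherwise, let $A$ be the first member whose balance is clipped. By (14) and (15), $|N_{A'}|\le d_A/2$ for every cluster $A'$. Before clipping, $|X_A|>4d_A$ and $|X_A-Z|\le2d_A$, so $X_A$ has the sign of $Z$. After clipping, the balance is $\pm4d_A$. Until the next clipping, any later member $A'$ has a balance that differs from this by at most
$$
h(n-|A|)+|N_{A'}-N_A|\le2d_A .
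$$
So the sign persists, and the same argument applies after each further clipping.

In both cases, the decision is the sign of $\operatorname{Ave}(\theta)-t$ whenever $|\operatorname{Ave}(\theta)-t|>2\iota_0/(h\sqrt n)$.

*Bisection.* With probability at least $1-1/n$, all $2\ell$ comparisons are unanimous and have this property. The common output is then within
$$
\frac{2\iota_0}{h\sqrt n}+n^{-2}\le\frac{\Lambda}{\epsilon h\sqrt n}
$$
of the average, where we used $h\le n$. ∎

**Remark 5.8 (Comparison with the Literature).** The algorithm can be combined with the one-shot perturbation of Nozari et al. (2017). Each agent first adds Laplace noise of fixed scale to its value. W.h.p. all perturbed values lie in a known interval of length $O(\ell^2)$, so the agents clip to this interval and rescale. The initial states are then private by post-processing, and the links by Proposition 5.1. Protecting the states causes an error of order $n^{-1/2}$. Protecting the links adds $O(\ell^2\Lambda/(\epsilon h\sqrt n))$, which is of lower order when $\epsilon h/(\ell^2\Lambda)\to\infty$.

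## 6 Examples

We give three consequences of Theorem 3.3, with $\epsilon$ fixed and $n$ large.

**The critical dimension.** Consider the graphs that satisfy $|\partial S|\ge k|S|^{1-1/D}$ whenever $|S|\le n/2$. If $D\ge2$ and $k\ge\Lambda/\epsilon$, part (i) gives error at most
$$
\frac{\Lambda}{\epsilon k}\,n^{1/D-1/2}.
$$
If $1\le D<2$, no algorithm is $(1/3,1/5)$-accurate on this class, even when $k$ is as large as $n^{1/D-1/2}/(50\epsilon)$. Indeed, the class then contains the graphs used to prove (ii).

**Lattices.** On a discrete torus of fixed dimension $D\ge2$, join agents within a given distance in the maximum norm, so that the degree is $k$. These graphs satisfy $|\partial S|=\Omega(k|S|^{1-1/D})$. Degree $k=\Lambda^2/\epsilon=n^{o(1)}$ therefore suffices for vanishing error, although the diameter is $n^{1/D-o(1)}$. The agents need not know their positions.

**Exact averages.** Suppose the values are binary and $h\ge3\Lambda\sqrt n/\epsilon$. The error in (i) is then at most $1/(3n)$, so rounding gives every agent the exact average with probability at least $1-1/n$. By (iii), this cannot be guaranteed at $h=\sqrt n/(50\epsilon)$, even with probability $2/3$.

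## 7 Conclusions

Up to a factor $n^{o(1)}$, a two-dimensional isoperimetric inequality is the threshold for guaranteeing average consensus with a differentially private topology. Above it, in the range of Theorem 3.3(iii), the optimal error is $1/(\epsilon h\sqrt n)$ up to the same factor.

The optimality statements are worst-case over classes of graphs, so particular graphs may admit better algorithms. The construction is asymptotic, with large unoptimized exponents, and it uses real-valued messages and a public seed. It remains open whether $\Lambda$ can be made polylogarithmic, and what the threshold is for directed or time-varying networks.
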